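# The optimal rate of the linearized augmented Lagrangian framework with $m$ nonlinear constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We minimize a smooth nonconvex function plus a proximal-friendly convex function, subject to $m$ nonlinear equations. We give a linearized Lagrangian algorithm with one proximal step per iteration. It reaches stationarity $\epsilon$ and feasibility $\delta$ in $O(m\epsilon^{-2}+m\log(1/\delta))$ iterations. We also prove that every deterministic algorithm needs $\Omega(m\epsilon^{-2})$ proximal calls when $m\lesssim1/\epsilon$ and $\delta\lesssim\epsilon/m$, even for a quadratic smooth term and linear constraints.

**Keywords** Primal-dual · Nonlinear constraints · Cutting planes · Oracle complexity

## 1 Introduction

This paper concerns the program

$$\min_x\ f(x)+g(x)\quad\text{subject to}\quad A(x)=0. \tag{1}$$

Here $f:\mathbb R^d\to\mathbb R$ has a $\lambda_f$-Lipschitz gradient, and $A:\mathbb R^d\to\mathbb R^m$ has a $\lambda_A$-Lipschitz Jacobian $\mathrm DA$. The function $g$ is proper, closed and convex, and is accessed through its values and its proximal operator.

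The manuscript [1] solves (1) with HoLAL, which takes one proximal gradient step on the augmented Lagrangian per iteration while increasing the penalty. Under a uniform regularity condition, its Theorem 1 bounds both the squared gradient mapping and the feasibility gap by $\widetilde O(1/\sqrt k)$. Stationarity $\epsilon$ with feasibility $\epsilon^2$ therefore costs $\widetilde O(\epsilon^{-4})$ iterations.

The best subsequent bounds known to us are those of Zuo, Lin, Liu and Xu [2]. They need $\widetilde O(\epsilon^{-5/2})$ or $\widetilde O(m\epsilon^{-2})$ proximal calls, depending on the subproblem solver.

**Vignette: sparse principal components.** Consider minimizing $-\langle C,UU^\top\rangle+\|U\|_1$ over $U\in\mathbb R^{p\times r}$ with $U^\top U=I$. There are $d=pr$ variables but only $m=r(r+1)/2$ constraints. In such problems, work in the dual space is comparatively cheap, and the question is how many primal steps are needed.

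**Contributions.** We keep the primal step of [1] and choose the multiplier as the center of a localization set. This set is transported when the primal iterate moves, so it does not have to be rebuilt. With a budget of $k$ iterations, the squared stationarity residual is $O(m/k)$ and the feasibility gap is $e^{-\Omega(k/m)}$. We complement this with a lower bound for every $m$.

| Result | Feasibility $\delta$ | Proximal calls |
|---|---|---|
| HoLAL [1] | $\epsilon^2$ | $\widetilde O(\epsilon^{-4})$ |
| [3, 4] | $\epsilon$ | $\widetilde O(\epsilon^{-3})$ |
| [2] | $\epsilon$ | $\widetilde O(\min\{m,\epsilon^{-1/2}\}\,\epsilon^{-2})$ |
| Theorem 1 | any | $O(m\epsilon^{-2}+m\log(1/\delta))$ |
| Theorem 2 | $\epsilon^2$ | $\Omega(\min\{m,\epsilon^{-1}\}\,\epsilon^{-2})$ |
| Theorem 2 | $\epsilon$ | $\Omega(\min\{m^{1/3},\epsilon^{-1/2}\}\,\epsilon^{-2})$ |

Relative to [2], Theorem 1 removes the logarithms from the leading term and reaches any feasibility at an additive cost. Theorem 2 shows that no further gain is possible for the task of [1]: its deterministic complexity is $\Theta(m\epsilon^{-2})$ whenever $m\lesssim1/\epsilon$.

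## 2 Preliminaries

**Notation.** We write $[t]_+=\max(t,0)$, $[1:n]=\{1,\dots,n\}$, and

$$P_{\gamma g}(z)=\operatorname*{argmin}_x\ g(x)+\frac1{2\gamma}\|x-z\|^2 .$$

Fix $R>0$ and a positive $L\ge\lambda_f+R\lambda_A$. Let $B=\{y\in\mathbb R^m:\|y\|\le R\}$, and define

$$\mathcal L(x,y)=f(x)+g(x)+\langle y,A(x)\rangle,\qquad \phi(x)=\max_{y\in B}\mathcal L(x,y)=f(x)+g(x)+R\|A(x)\|.$$

For $y\in B$, the function $f+\langle y,A\rangle$ has an $L$-Lipschitz gradient. Consequently, for every $x$,

$$\mathcal L(\cdot,y)+L\|\cdot-x\|^2\ \text{ and }\ \phi+L\|\cdot-x\|^2\ \text{ are $L$-strongly convex.} \tag{2}$$

The gradient of the augmented Lagrangian with penalty $\beta$ at $(x,y)$ equals that of the ordinary Lagrangian at $(x,y+\beta A(x))$. We therefore absorb the penalty into the multiplier.

**Necessary optimality conditions.** A pair $(x,y)$ is *$(\epsilon,\delta)$-stationary* if

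$$\operatorname{res}(x,y):=\operatorname{dist}\big(-\nabla f(x)-\mathrm DA(x)^\top y,\ \partial g(x)\big)\le\epsilon,\qquad\|A(x)\|\le\delta .$$

Since proximal operators are nonexpansive, this residual bounds the norm of the gradient mapping for every step size.

**Technical lemmas.** The first lemma describes one primal step and is proved in Appendix C.

**Lemma 1 (Primal step)** *Let $y\in B$ and $\phi(x)\le v<\infty$. Define*

$$u=P_{g/(3L)}\Big(x-\frac{\nabla f(x)+\mathrm DA(x)^\top y}{3L}\Big),\qquad e=v-\mathcal L(u,y)-L\|u-x\|^2. \tag{3}$$

*Then*

$$L\|u-x\|^2\le e,\qquad \operatorname{res}(u,y)\le4\sqrt{Le},\qquad \min_z\ \phi(z)+L\|z-x\|^2\ \ge\ v-3e. \tag{4}$$

The *size* and the *center* of a convex body are the volume and the center of its inscribed ellipsoid of maximal volume. Size is monotone under inclusion, translation invariant, and homogeneous of degree $m$. We use the following published result.

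**Lemma 2 (Central cut [5, 6])** *Intersecting a convex body with a closed half-space whose boundary passes through its center multiplies its size by at most $0.85$.*

## 3 Regularity

Our condition says that $\phi$ has no nearly stationary infeasible point.

**Definition 1** Problem (1) is *$(R,\sigma)$-regular* on a set $X$ if

$$\operatorname{res}\big(x,\ RA(x)/\|A(x)\|\big)\ge\sigma\qquad\text{for all }x\in X\text{ with }A(x)\ne0.$$

By the Moreau decomposition, the uniform regularity of [1, Definition 2], with any subspace, implies on its ball that

$$\operatorname{dist}\big(\mathrm DA(x)^\top q,\ \operatorname{cone}\partial g(x)\big)\ge\nu\|q\|\qquad\text{for all }q\in\mathbb R^m. \tag{5}$$

The next result, proved in Appendix D, shows that Definition 1 covers both (5) and the nonsingularity condition of [2, 4].

**Proposition 1** *Suppose $\|\nabla f\|\le\lambda_f'$ on $X$. Then (1) is $(R,\sigma)$-regular on $X$ in each of the following cases.*

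- *Condition (5) holds on $X$, and $R\ge(\lambda_f'+\sigma)/\nu$.*
- *The function $g$ is a $\lambda_g$-Lipschitz convex function plus the indicator of a closed convex set with normal cone $N$. Moreover, $\operatorname{dist}(-\mathrm DA(x)^\top A(x),N(x))\ge\nu\|A(x)\|$ on $X$, and $R\ge(\lambda_f'+\lambda_g+\sigma)/\nu$.*

Any $\nu>0$ is allowed here, whereas Theorem 1 of [1] needs $\nu$ to exceed a threshold.

## 4 Linearized AL Algorithm

Algorithm 1 maintains an upper estimate $v_k$ of $\phi(x_k)$ and a bundle $\mathcal B$ of pairs $(c,p)$. In each pair, $p\in\mathbb R^d$ is a primal direction and $c$ is an affine function on $\mathbb R^m$. The value $c(y)$ certifies how far below $v_k$ a step along $p$ takes $\mathcal L(\cdot,y)$.

---

**Algorithm 1** Linearized Lagrangian method with transported cuts

**Input:** $R$, $L$, tolerance $\eta>0$, point $x_1\in\operatorname{dom}g$, level $v_1\ge\phi(x_1)$. Set $\mathcal B=\emptyset$.

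For $k=1,2,\dots$:

1. **(Dual step)** Let $y_k$ be the center of $Y_k=\{y\in B: c(y)\le1\text{ for all }(c,p)\in\mathcal B\}$.
2. **(Primal step)** Compute $u_k,e_k$ from (3) at $(x_k,y_k,v_k)$. Set $\tau_k=\min_{i\le k}e_i$.
3. **(Stopping criterion)** If $e_k\le\eta$, return $(x_k,v_k,u_k,y_k)$.
4. **(Cut)** Add to $\mathcal B$ the pair
$$c_k(y)=1-\frac{\langle y-y_k,A(u_k)\rangle}{e_k},\qquad p_k=\frac{u_k-x_k}{e_k}.$$
5. **(Move)** If some convex combination $(\bar c,\bar p)$ of the pairs in $\mathcal B$ has $\bar c\ge\frac12$ on $B$, set
$$x_{k+1}=x_k+\tau_k\bar p,\qquad v_{k+1}=v_k-\tau_k/2,$$
and replace every $(c,p)\in\mathcal B$ by $\big(\frac c2-\frac54,\ \frac{p-\bar p}2\big)$. Otherwise set $x_{k+1}=x_k$ and $v_{k+1}=v_k$.

---

An iteration in which the test of Step 5 succeeds is called a *move*. The next two lemmas, proved in Appendices E and F, show that moves make progress and occur once per $O(m)$ iterations on average.

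**Lemma 3 (Descent)** *For every $k$, $\phi(x_k)\le v_k$.*

**Lemma 4 (Frequency of moves)** *Suppose $\|A(x_k)\|\le\rho$ and $\|\mathrm DA(x_k)\|\le\lambda_A'$ for all $k$, and let $H\ge R\rho+R^2\lambda_A'^2/L$. Then every $Y_k$ is a convex body. If $K$ iterations are completed without stopping and $S$ of them are moves, then*

$$K\le14mS+7m\log(4+4H/\eta).$$

**Theorem 1 (Convergence rate)** *Let $x_1\in\operatorname{dom}g$ and $X=\{x:\phi(x)\le\phi(x_1)\}$. Suppose that*

- *$\phi(x_1)-\inf\phi\le\Delta$,*
- *$\|A\|\le\rho$ and $\|\mathrm DA\|\le\lambda_A'$ on $X$,*
- *problem (1) is $(R,\sigma)$-regular on $X$.*

*For $0<\epsilon\le\sigma$ and $\delta>0$, set*

$$\eta=\frac{\epsilon^2}{100L},\quad H=\eta+R\rho+\frac{R^2\lambda_A'^2}L,\quad \eta'=\min\Big\{\frac\eta{25},\frac{R^2\delta^2}{225H}\Big\},\quad\Lambda=\log\frac{8H}{\eta'}.$$

*Run Algorithm 1 from $(x_1,\phi(x_1))$ with tolerance $\eta$, and let $(\bar x,\bar v)$ be its final point and level. Run it again from $(\bar x,\bar v)$, with $f+L\|\cdot-\bar x\|^2$, $3L$ and $\eta'$ in place of $f$, $L$ and $\eta$.*

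*Then the final pair $(u,y)$ is $(\epsilon,\delta)$-stationary for (1). The two runs together take at most*

$$2800\,\frac{mL\Delta}{\epsilon^2}+750\,m\Lambda \tag{6}$$

*iterations. They evaluate $\nabla f$ and $\mathrm DA$ at no more than $200L\Delta/\epsilon^2+53\Lambda$ points.*

The proof is in Appendix A.

**Convergence rates.** Given a sufficiently large budget $k$, assign half of it to each term of (6). This gives

$$\operatorname{res}(u,y)^2\le\frac{5600\,mL\Delta}k,\qquad\|A(u)\|\le\frac{43H}R\exp\Big(-\frac k{3000m}\Big).$$

The corresponding rates in [1] are both $\widetilde O(1/\sqrt k)$. The bound (6) does not involve $d$, and involves $\lambda_A'$ only through the additive logarithm.

**Regularity.** The proof uses the first two hypotheses only at the iterates. It uses regularity only at one point, which lies within $\epsilon/L$ of $\bar x$. One may therefore assume instead, in the manner of [1], that the iterates stay $\epsilon/L$ inside a ball on which (5) holds.

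**Cost of an iteration.** Each iteration uses one proximal call, one product $\mathrm DA(x_k)^\top y_k$, and one evaluation of $f$, $g$ and $A$. Steps 1 and 5 solve convex programs that make no oracle calls, and we treat their solutions as exact.

By John's theorem, at most $m(m+3)/2$ cuts determine the ellipsoid in Step 1. The others can be discarded without affecting the proofs. The method is meant for moderate $m$ and, unlike HoLAL, takes problem constants as inputs.

## 5 Optimality of the Rate

We now give the algorithm complete knowledge of $f$ and $A$. A *call* submits any $z\in\mathbb R^d$ and $\gamma>0$. It returns $P_{\gamma g}(z)$, together with the values of $g$ at $z$ and at $P_{\gamma g}(z)$. All other computation is free, and no linear span assumption is made.

**Theorem 2 (Lower bound)** *Let $m\ge1$ and $L,\Delta,R,\lambda_A',\epsilon,\delta>0$. Suppose that $21600\epsilon^2\le L\Delta$, that $12R\delta\le\Delta$, and that*

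$$\bar n:=\min\Big\{m,\ \ \frac{R\lambda_A'}{20\epsilon},\ \ \Big(\frac{m\lambda_A'^2\epsilon^2}{L^2\delta^2}\Big)^{1/3},\ \ \lambda_A'\sqrt{\frac R{L\delta}}\Big\}\ge1 .$$

*There exist a dimension $d$, a quadratic $f$ with $\lambda_f=L$, and a linear $A:\mathbb R^d\to\mathbb R^m$ of norm $\lambda_A'$ with the following property. For every deterministic algorithm making at most*

$$10^{-5}\,\bar n\,\frac{L\Delta}{\epsilon^2}$$

*calls, there is a proper closed convex $g$ such that*

- *the hypotheses of Theorem 1 hold with $x_1=0$, $\rho=\Delta/R$ and $\sigma=R\lambda_A'/2\ge\epsilon$;*
- *uniform regularity (5) holds everywhere with $\nu=\lambda_A'/\sqrt2$;*
- *the output $x$ of the algorithm is not $(\epsilon,\delta)$-stationary with any multiplier $y$.*

The proof is in Appendix B.

**Where the bounds match.** If $m\le R\lambda_A'/(20\epsilon)$ and $\delta\le\lambda_A'\epsilon/(Lm)$, then $\bar n=m$. The leading term of (6) is then optimal in $m$, $L$, $\Delta$ and $\epsilon$ simultaneously. This covers the tolerances $(\epsilon,\epsilon^2)$ of [1] for all small $\epsilon$. It also covers $\delta=\epsilon$ when $\lambda_A'\ge Lm$.

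**What remains open.** For $\delta=\epsilon$ with all constants of order one, we have $\bar n\asymp\min\{m^{1/3},\epsilon^{-1/2}\}$. Polynomial growth in $m$ is thus unavoidable, and the exponent $5/2$ of [2] is reached once $m\ge\epsilon^{-3/2}$. In this regime we do not close the gap between $m^{1/3}$ and $m$. Randomized algorithms are not covered.

## 6 Related Works

Inexact augmented Lagrangian and penalty methods solve (1) in $\widetilde O(\epsilon^{-4})$ steps [7] and $\widetilde O(\epsilon^{-3})$ steps [3, 4]. A single-loop method attains $O(\epsilon^{-5/2})$ for a related composite problem [8]. Exact-penalty and prox-linear methods need only $O(\epsilon^{-2})$ derivative evaluations [9, 10], but solve a convex subproblem at each step.

Xu [11] used dual cutting planes for problems with few convex constraints. The closest work to Theorem 1 is [2], which solves each prox-linear subproblem by Vaidya's method. Fomin and Gasnikov [12] showed that, for saddle-point problems with a small dual block, cuts do not require accurate inner solves.

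Several ingredients of Algorithm 1 are classical. The center is that of the inscribed ellipsoid method [5]. Recovering a primal point from cuts is the idea of accuracy certificates [13]. The alternation of moves and null steps comes from bundle methods [14]. What we add to these is the transport rule of Step 5 and the amortization of volume over the whole run.

Theorem 2 combines the chain and rotation technique of [15] with the resisting oracle on the cube from [16]. Lower bounds against proximal oracles appear in [17] for convex problems, and in [18] for nonconvex composite problems with quadratic $f$. The bound of [19] for affine constraints scales with a condition number, which equals one in our instance. The $\epsilon^{-5/2}$ bounds of [20, 21] concern gradient oracles for minimax problems. Our construction differs in reusing the same $m$ known constraints throughout the chain.

## A Proof of Theorem 1

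Note that $\Lambda\ge\log200>5$, and that the logarithm in Lemma 4 is at most $\Lambda$ for both runs.

**First run.** By Lemma 3, $\phi(x_k)\le v_k\le\phi(x_1)$, so $x_k\in X$. Each move lowers $v_k$ by more than $\eta/2$. The number of moves is therefore

$$S_1\le2\Delta/\eta=200L\Delta/\epsilon^2,$$

and the run stops by Lemma 4.

**A nearby feasible point.** Let $\phi'=\phi+L\|\cdot-\bar x\|^2$, and let $\hat x$ be its minimizer. By (2) and (4),

$$\tfrac L2\|\hat x-\bar x\|^2\le\bar v-\phi'(\hat x)\le3\eta,\qquad\text{so}\qquad2L\|\hat x-\bar x\|\le\sqrt{24L\eta}<\epsilon/2. \tag{7}$$

Also $\phi(\hat x)\le\phi(\bar x)$, so $\hat x\in X$. If $A(\hat x)\neq0$, the optimality condition for $\hat x$ gives

$$\operatorname{res}\big(\hat x,RA(\hat x)/\|A(\hat x)\|\big)\le2L\|\hat x-\bar x\|<\sigma,$$

which contradicts regularity. Hence $A(\hat x)=0$.

**Second run.** Lemmas 1, 3 and 4 apply to the modified problem with constant $3L$. Its iterates lie in $X$, because $\phi(x_k)\le\phi'(x_k)\le v_k\le\bar v$.

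Its Lagrangian $\mathcal L'(\cdot,y_k)$ is $L$-strongly convex and, by (4), has a subgradient at $u_k$ of squared norm at most $48Le_k$. Thus

$$\phi'(\hat x)\ge\mathcal L'(u_k,y_k)-24e_k=v_k-25e_k-3L\|u_k-x_k\|^2\ge v_k-26e_k .$$

The gaps $D_k=v_k-\phi'(\hat x)$ are nonnegative and nonincreasing, so $D_k\le26\tau_k$. At a move we have $D_{k+1}=D_k-\tau_k/2$. This gives $D_{k+1}\le(1-\frac1{52})D_k$ and $\tau_k\le2D_k$.

Since $D_1\le3\eta$, the $S$-th move satisfies $\eta'<\tau_k\le6\eta\exp(-(S-1)/52)$. The number of moves is therefore $S_2\le1+52\Lambda$.

By Lemma 4, the two runs take at most $14m(S_1+S_2)+14m\Lambda+2$ iterations, which is at most (6). Derivatives are evaluated at no more than $S_1+S_2+1$ points.

**The output.** At the last iteration, (2) and (4) give

$$\|u-\hat x\|\le\sqrt{\eta'/(3L)}+\sqrt{52\eta'/L}\le8\sqrt{\eta'/L}.$$

Removing the gradient of $L\|\cdot-\bar x\|^2$ from the residual and using (7), we obtain

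$$\operatorname{res}(u,y)\le4\sqrt{3L\eta'}+2L\|u-\hat x\|+2L\|\hat x-\bar x\|\le23\sqrt{L\eta'}+\epsilon/2\le\epsilon .$$

Finally, $A(\hat x)=0$ and $\eta'\le H/25$ give

$$R\|A(u)\|\le R\lambda_A'\|u-\hat x\|+\tfrac L2\|u-\hat x\|^2\le8\sqrt{H\eta'}+32\eta'\le15\sqrt{H\eta'}\le R\delta .\qquad\blacksquare$$

## B Proof of Theorem 2

The notation introduced here is local to this appendix. Fix positive integers $n,J,T$, and let $a=\sqrt n$. The instance has $T$ *rounds*, each round has $J$ *blocks*, and each block has $n$ *links*. One call will uncover one link.

### B.1 Construction

For each round $s\in[1:T]$ in turn, the vector $\zeta$ lists the entries

$$b_{st},\ u_{st1},\dots,u_{stn},\ v_{st}\qquad(t=1,\dots,J),$$

followed by one entry $r_s$. The words "later" and "after" refer to this order. Let $Z$ be the set on which all entries are nonnegative, $v_{st}\le1$ and $r_s\le\sqrt J$. Put $v_{s0}=1$.

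Split $w\in\mathbb R^{nJ}$ into $J$ groups of $n$ coordinates. For each $(s,t)$, let $w_{st1},\dots,w_{stn}$ be the coordinates of group $t$, taken in some order and with some signs. The signed coordinate $w_{stj}$ is the *label* of link $(s,t,j)$. Define

$$
\begin{aligned}
P_{st0}&=-b_{st},\\
P_{stj}&=-a\,u_{stj}-a[w_{stj}]_+-2a\textstyle\sum_{i<j}[w_{sti}]_+\qquad(1\le j\le n),\\
P_{st,n+1}&=-v_{st}-2a\textstyle\sum_{i\le n}[w_{sti}]_+,\\
\Gamma_s&=2J-5r_s^2-5\textstyle\sum_{s'<s}(J-r_{s'}^2),\\
\Phi&=\textstyle\sum_{s,t}\big((1-v_{s,t-1})b_{st}+\tfrac12v_{st}\big)-\sum_s\big(v_{sJ}r_s+6r_s^2\big).
\end{aligned}
$$

For $\zeta\in Z$, set

$$h(\zeta,w)=\Phi+a\|w\|_1+\max\Big\{0,\ \max_s\Big(\Gamma_s+\sum_t\max_{0\le j\le n+1}P_{stj}\Big)\Big\},$$

and set $h=+\infty$ otherwise. Let $g_0=h+12\|\zeta\|^2$.

A *branch* is obtained by choosing either $0$, or a round together with one piece $P_{stj}$ in each of its blocks. Every branch of $h$ is a quadratic in $\zeta$ with Hessian $\succeq-23I$, plus a separable function of $w$. The terms of the latter have the form $a|\omega|-ca[\pm\omega]_+$ with $c\in\{0,1,2\}$, so they are convex and $a$-Lipschitz.

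Hence $g_0$ is proper, closed and convex, and the $w$-part of each of its subgradients has norm at most $n\sqrt J$. We define $\partial h=\partial g_0-(24\zeta,0)$. Its elements are convex combinations of subgradients of active branches, plus a normal vector to $Z$.

On $Z$, all pieces $P_{stj}$ are nonpositive, and $\Gamma_s+\Gamma_{s'}\le-J$ for $s\ne s'$. Thus

$$\text{at each point, at most one round has an active branch.} \tag{8}$$

Moreover, $h(0)=2J$ and $h\ge\Phi\ge-7JT$, so

$$h(0)-\inf h\le9JT. \tag{9}$$

### B.2 No stationary point before the end

**Lemma 5** *If $r_T=0$ and $\|w\|\le\sqrt J/(4n)$, then the $\zeta$-part $D$ of every element of $\partial h(\zeta,w)$ satisfies $\|D\|\ge1/8$.*

*Proof.* Suppose that $\|D\|<1/8$. Normal vectors to $Z$ are nonpositive in every entry that is not at an upper bound.

Let $s$ be the first round with $r_s<\sqrt J$. In every branch, the derivative in $r_s$ is at most $-v_{sJ}-12r_s+10r_s$. Hence $v_{sJ}+2r_s<1/8$, and so $\Gamma_s=2J-5r_s^2>3J/2$.

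Since $a\|w\|_1\le n\sqrt J\|w\|\le J/4$, we also have

$$\textstyle\sum_tP_{st,n+1}\ge-J-2a\|w\|_1\ge-3J/2 .$$

Together with (8), this shows that all active branches belong to round $s$.

Let $t$ be the first block with $v_{st}<1$, which exists because $v_{sJ}<1/8$. Let $\lambda_j$ be the total weight of the branches that use $P_{stj}$, so that $\sum_{j=0}^{n+1}\lambda_j=1$. As $v_{s,t-1}=1$, the entries of $D$ at $b_{st}$, $u_{stj}$ and $v_{st}$ are at most $-\lambda_0$, $-a\lambda_j$ and $\frac12-\lambda_{n+1}$, respectively. Therefore

$$\lambda_0<\tfrac18,\qquad\textstyle\sum_{j=1}^n\lambda_j\le a\big(\sum_{j=1}^n\lambda_j^2\big)^{1/2}<\tfrac18,\qquad\lambda_{n+1}<\tfrac58 .$$

The weights then sum to less than one, a contradiction. ∎

### B.3 One call uncovers one link

**Lemma 6** *Fix a link $(s,t,k)$ and $\gamma>0$. Let $z=(\zeta^0,w^0)$, where $\zeta^0$ vanishes at $u_{stk}$ and at all later entries. Suppose that*

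$$w^0_{stk}\ge|w^0_{sti}|\qquad\text{for all }i\ge k. \tag{10}$$

*Then the $\zeta$-part of $P_{\gamma g_0}(z)$ vanishes after $u_{stk}$. Furthermore, $P_{\gamma g_0}(z)$, $g_0(z)$ and $g_0(P_{\gamma g_0}(z))$ do not depend on the labels of later links.*

*Proof.* Let $V$ be the subspace on which all entries of $\zeta$ after $u_{stk}$ vanish. Define a convex function $\tilde g$ on $V$ by changing $g_0$ as follows. Delete the rounds after $s$ and the blocks of round $s$ after $t$. Replace the pieces $P_{stj}$ with $j>k$ by the single piece

$$Q=-2a\textstyle\sum_{i\le k}[w_{sti}]_+ .$$

This function does not involve later labels.

At points of $V$ with $\zeta\in Z$, the deleted rounds have $\Gamma<0$, the deleted blocks have maximum $0$, and $P_{stj}\le Q$ for $j>k$. Thus $g_0\le\tilde g$ on $V$. Equality holds where $u_{stk}=0$, because $Q\le P_{stk}$ there. In particular, $g_0(z)=\tilde g(z)$.

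Let $\tilde x$ minimize $\tilde g+\|\cdot-z\|^2/(2\gamma)$ over $V$. By the optimality condition, $\tilde x$ remains the minimizer when $\tilde g$ is replaced, on the same domain, by a suitable convex combination $\tilde g_*$ of its branches active at $\tilde x$. Let $\lambda$ and $\mu$ be the total weights of the branches that use $P_{stk}$ and $Q$, respectively.

We turn each of these branches into a branch of $g_0$. For a branch of round $s$, replace $Q$ by $P_{st,n+1}$ and select $P_{st'0}$ in every block $t'>t$. The other branches keep their selections. The resulting convex combination $g_*$ satisfies $g_*\le g_0$.

It suffices to show that $\tilde x$ minimizes $g_*+\|\cdot-z\|^2/(2\gamma)$ over $Z\times\mathbb R^{nJ}$, and that $g_*(\tilde x)=\tilde g(\tilde x)$. Indeed, since $g_*\le g_0$ and $g_0(\tilde x)\le\tilde g(\tilde x)$, these facts give $g_0(\tilde x)=\tilde g(\tilde x)$ and $\tilde x=P_{\gamma g_0}(z)$.

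*The coordinates of $w$.* If $\mu=0$, then $g_*$ and $\tilde g_*$ depend on $w$ in the same way. Suppose that $\mu>0$. As in (8), no round other than $s$ then carries weight. Let $u$ and $\omega$ be the values of $u_{stk}$ and $w_{stk}$ at $\tilde x$. They minimize

$$12u^2-a\lambda u+\frac{u^2}{2\gamma}\quad(u\ge0),\qquad a|\omega|-a(\lambda+2\mu)[\omega]_++\frac{(\omega-w_{stk}^0)^2}{2\gamma}.$$

The first problem gives $u\le\gamma a\lambda$. Since $Q$ is active, $Q\ge P_{stk}$, which means $[\omega]_+\le u$. The second function is convex, so its right derivative at $[\omega]_+\ge\omega$ is nonnegative. Hence

$$w^0_{stk}\le\gamma a(1-\lambda-2\mu)+[\omega]_+\le\gamma a(1-2\mu).$$

By (10), it follows that

$$\mu\le\tfrac12,\qquad|w^0_{sti}|\le\gamma a(1-2\mu)\quad\text{for }i>k. \tag{11}$$

The dependence of $\tilde g_*$ and $g_*$ on $w$ differs only in the coordinates $w_{sti}$ with $i>k$. There the terms are $a|\cdot|$ and $a|\cdot|-2a\mu[\cdot]_+$, respectively. By (11), both subdifferentials at $0$ contain $w^0_{sti}/\gamma$. These coordinates therefore vanish at $\tilde x$ and are optimal for both problems.

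For every value of $\mu$, then, $\tilde x$ is optimal in $w$ and $g_*(\tilde x)=\tilde g(\tilde x)$.

*The entries of $\zeta$.* Up to $u_{stk}$, the partial derivatives of $g_*$ and $\tilde g_*$ agree at $\tilde x$. The later entries vanish in both $\tilde x$ and $z$. In these entries, the partial derivatives of $g_*$ at $\tilde x$ are:

- $\frac12-\mu$ for $v_{st}$, and $\frac12$ for every later $v$;
- one minus the total weight of round $s$ for every later $b$ in round $s$;
- $0$ or $1$ for every $b$ in a later round;
- $0$ for every later $u$ and $r$.

All are nonnegative, so $\tilde x$ is optimal in $\zeta$ as well. ∎

### B.4 Resisting oracle

Assume $nJ\le m$. Let $M=\dim\zeta$ and $N=M+nJT+1$. Write $x=(x_0,\xi,w)\in\mathbb R\times\mathbb R^N\times\mathbb R^m$, with the convention that $h$ ignores the last $m-nJ$ coordinates of $w$. For $U\in\mathbb R^{N\times M}$ with orthonormal columns, define

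$$f^\circ(x)=-12\|\xi\|^2-n\sqrt J\,x_0,\qquad g^\circ(x)=g_0(U^\top\xi,w)+12\|(I-UU^\top)\xi\|^2+n\sqrt J\,x_0 .$$

Then $f^\circ+g^\circ=h(U^\top\xi,w)$. The proximal operator of $g^\circ$ splits along its three terms.

Assign the $i$-th call to the $i$-th link $(s,t,k)$. On receiving the query, make two choices.

1. Fix all remaining columns of $U$ up to that of $u_{stk}$. Choose them orthonormal, and orthogonal to the earlier columns and to the $\xi$-parts of all queries so far.
2. Among the coordinates of group $t$ not yet used in round $s$, take one of largest magnitude in the query. Use it as the label, with the sign that makes it nonnegative.

The second choice ensures (10). Columns chosen later will also be orthogonal to this query, so Lemma 6 applies. The answer is thus determined by the choices already made, and it is correct for every such completion.

After at most $nJT$ calls, choose the remaining columns orthogonal to all queries and to the output. Complete the labels arbitrarily. The output then has $r_T=0$. By Lemma 5, either its $w$-part has norm above $\sqrt J/(4n)$, or every element of $\nabla f^\circ+\partial g^\circ$ at the output has a $\xi$-part of norm at least $1/8$.

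### B.5 Scaling

Put $W=L\delta/(\lambda_A'\epsilon)$ and $G=R\lambda_A'/\epsilon$, so that $\bar n=\min\{m,\,G/20,\,(m/W^2)^{1/3},\,\sqrt{G/W}\}$. Choose

$$n=\lfloor\bar n\rfloor,\qquad J=\big\lceil(nW/60)^2\big\rceil,\qquad T=\Big\lfloor\frac{L\Delta}{21600\,\epsilon^2J}\Big\rfloor .$$

Either $J=1$, or $J\le n^2W^2/1800\le GW/1800$. In both cases the hypotheses give

$$nJ\le m,\qquad n\sqrt J\le G/20,\qquad T\ge1 .$$

Consequently $nJT\ge\bar nL\Delta/(86400\epsilon^2)$, which exceeds the allowed number of calls.

With $\varrho=240\epsilon/L$, define

$$f(x)=\frac{L\varrho^2}{24}f^\circ(x/\varrho),\qquad g(x)=\frac{L\varrho^2}{24}g^\circ(x/\varrho),\qquad A(x)=\lambda_A'w .$$

A call to $g$ is a call to $g^\circ$, and $\lambda_f=L$. Values are multiplied by $2400\epsilon^2/L$, and subgradients by $10\epsilon$.

*Hypotheses of Theorem 1.* By (9), $(f+g)(0)-\inf(f+g)\le\Delta$. This gives $\phi(0)-\inf\phi\le\Delta$, and $\|A\|\le\Delta/R$ on $X$. The $w$-part of every subgradient of $g$ has norm at most $10\epsilon n\sqrt J\le R\lambda_A'/2$. Definition 1 therefore holds with $\sigma=R\lambda_A'/2\ge10\epsilon$.

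*Uniform regularity.* In every element of $\operatorname{cone}\partial g(x)$, the $x_0$-entry is at least the norm of the $w$-part. Such a vector is at distance at least $\lambda_A'\|q\|/\sqrt2$ from $\mathrm DA^\top q=(0,0,\lambda_A'q)$. This is (5).

*The output.* If the output satisfies $\|A(x)\|\le\delta$, then $\|w\|/\varrho\le W/240\le\sqrt J/(4n)$. A multiplier does not change the $\xi$-part of the residual. Hence $\operatorname{res}(x,y)\ge10\epsilon/8>\epsilon$ for every $y$. ∎

## C Proof of Lemma 1

Let $\ell=f+\langle y,A\rangle$. The definition of $u$ gives $s:=3L(x-u)-\nabla\ell(x)\in\partial g(u)$. Convexity of $g$ and smoothness of $\ell$ yield

$$v\ge\mathcal L(x,y)\ge\mathcal L(u,y)+\langle s+\nabla\ell(x),x-u\rangle-\tfrac L2\|u-x\|^2=\mathcal L(u,y)+\tfrac52L\|u-x\|^2 .$$

This proves the first inequality in (4). The vector $\xi=s+\nabla\ell(u)$ has norm at most $4L\|u-x\|$, which proves the second.

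Finally, $\xi+2L(u-x)$ is a subgradient of $\mathcal L(\cdot,y)+L\|\cdot-x\|^2$ at $u$, of norm at most $2L\|u-x\|$. By (2), the minimum of this function is at least $v-e-2L\|u-x\|^2\ge v-3e$. Since $\phi\ge\mathcal L(\cdot,y)$, the third inequality follows. ∎

## D Proof of Proposition 1

Let $y=RA(x)/\|A(x)\|$ and $s\in\partial g(x)$. In the first case, (5) with $q=-y$ gives $\|\mathrm DA(x)^\top y+s\|\ge\nu R$. In the second case, $s$ lies within $\lambda_g$ of the cone $N(x)$, so $\|\mathrm DA(x)^\top y+s\|\ge\nu R-\lambda_g$. Adding $\nabla f(x)$ lowers either bound by at most $\lambda_f'$. ∎

## E Proof of Lemma 3

Call a pair $(c,p)$ *valid* at $(x,v,\tau)$ if

$$L\tau\|p\|^2\le1\qquad\text{and}\qquad\mathcal L(x+\tau p,y)+L\tau^2\|p\|^2\le v-\tau c(y)\quad\text{for all }y\in B .$$

By (2), convex combinations of valid pairs are valid. If $\phi(x)\le v$, convexity along the segment from $x$ to $x+\tau p$ shows that validity persists when $\tau$ decreases.

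We prove by induction that $\phi(x_k)\le v_k$, and that all pairs present after Step 4 are valid at $(x_k,v_k,\tau_k)$. The new pair is valid at $(x_k,v_k,e_k)$: the first condition is in (4), and the second holds with equality by (3). It is therefore valid at $\tau_k\le e_k$.

It remains to treat a move. Write $\tau=\tau_k$. Validity of $(\bar c,\bar p)$ gives $\mathcal L(x_{k+1},y)\le v_k-\tau/2$ on $B$, so $\phi(x_{k+1})\le v_{k+1}$.

For a pair $(c,p)$ in the bundle, let $p'=(p-\bar p)/2$. Then $L\tau\|p'\|^2\le1$ and $x_{k+1}+\tau p'=x_k+\tau(p+\bar p)/2$. Validity of the average of $(c,p)$ and $(\bar c,\bar p)$ gives

$$\mathcal L(x_{k+1}+\tau p',y)+L\tau^2\|p'\|^2\le v_k-\tau\frac{c(y)+\bar c(y)}2+\tau\le v_{k+1}-\tau\Big(\frac{c(y)}2-\frac54\Big).$$

The transported pair is thus valid at $(x_{k+1},v_{k+1},\tau_k)$, and hence at $\tau_{k+1}$. ∎

## F Proof of Lemma 4

**An interior point.** At the start of iteration $k$, there is a point $y_k^\circ\in B$ at which all cuts are at most $\frac12$. For $k=1$ there are no cuts. After an iteration without a move, the claim follows from the failed test by the minimax theorem. After a move at iteration $k$, take $y^\circ_{k+1}=y_k$: all cuts were at most $1$ there, and are now at most $-\frac34$.

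**Lower bound on the size.** By (4),

$$R\|A(u_k)\|\le R\rho+R\lambda_A'\sqrt{e_k/L}+e_k/2\le H+\tfrac34e_k .$$

A cut is added only if $e_k>\eta$, and moves halve its slope. Every cut therefore satisfies $R\|\nabla c\|\le H/\eta+\frac34$. With $\theta=1/(4+4H/\eta)$, it follows that

$$Y_k\supseteq y_k^\circ+\theta(B-y_k^\circ).$$

So $Y_k$ is a convex body, of size at least $\theta^m$ times that of $Y_1=B$.

**Change of the size.** If iteration $k$ is not a move, then $A(u_k)\neq0$, since otherwise $c_k\equiv1$ would pass the test. In this case

$$Y_{k+1}=Y_k\cap\{y:\langle y-y_k,A(u_k)\rangle\ge0\}.$$

By Lemma 2, the size is multiplied by at most $0.85$.

If iteration $k$ is a move, each cut defining $Y_k$ is at most $\frac92$ at every $y\in Y_{k+1}$. At the point $y_k^\circ+\frac18(y-y_k^\circ)\in B$, that cut is at most $\frac78\cdot\frac12+\frac18\cdot\frac92=1$. Hence

$$Y_{k+1}\subseteq y_k^\circ+8(Y_k-y_k^\circ),$$

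and the size is multiplied by at most $8^m$.

Combining these bounds gives $\theta^m\le0.85^{K-S}\,8^{mS}$. Since $\log(1/0.85)>0.16$, we get $K-S\le13mS+7m\log(1/\theta)$, which proves the lemma. ∎
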